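\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sg}{\mathbb{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{\LARGE\bf Exact Solvability Conditions for Two-Time-Scale Linear Stochastic Approximation with Markovian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence guarantees for two-time-scale linear stochastic approximation (SA) assume that certain matrices are Hurwitz. We determine what the recursion can solve when its two step sizes are arbitrary deterministic sequences. The answer is expressed in traces and involves no Hurwitz condition.

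Split each system into irreducible factors, and record the traces of the diagonal blocks of each factor. We prove that a family of systems is solved by one schedule of real step sizes if and only if zero lies outside the convex hull of these trace vectors. Under Markovian noise the mean squared error can then be made $\mathcal O(\omega(k)/k)$ for any prescribed $\omega(k)\to\infty$, and in general $\omega$ cannot be removed. In particular, one fixed pair of sequences solves, in every dimension, all systems of the classical two-time-scale theory and almost every system whose fast block has positive trace. No schedule that covers the classical systems solves more.

These schedules take negative steps. For positive step sizes we prove a second necessary and sufficient condition, valid for almost every system. It shows that an oscillating ratio of positive step sizes solves open sets of systems on which every constant ratio fails.
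\end{abstract}

\section{Introduction}

Stochastic approximation (SA) \cite{RM51} solves an equation from noisy evaluations of its residual. Many algorithms in reinforcement learning (RL) and min-max optimization divide the unknown into two blocks with separate step sizes \cite{Bor97}. In the linear case they read
\begin{equation}\label{eq:tts}
\begin{aligned}
y_{k+1}&=y_k+\beta_k\big(b_1(O_k)-A_{11}(O_k)y_k-A_{12}(O_k)x_k\big),\\
x_{k+1}&=x_k+\alpha_k\big(b_2(O_k)-A_{21}(O_k)y_k-A_{22}(O_k)x_k\big),
\end{aligned}
\end{equation}
where $\{O_k\}$ is a Markov chain. Let $A=(A_{ij})$ be the stationary mean of the coefficient matrix. Let $A_\kappa$ be $A$ with its second block row multiplied by $\kappa$, and let $\Delta=A_{11}-A_{12}A_{22}^{-1}A_{21}$.

Haque, Khodadadian and Maguluri \cite[Section 4.2]{HKM24} asked which problems \eqref{eq:tts} solves under different step-size regimes, and which regime to use if convergence has to be guaranteed. They compared the sets
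\[
\mathcal B=\{A:-A_\kappa\text{ is Hurwitz for some }\kappa>0\},\qquad
\mathcal D=\{A:-A_{22}\text{ and }-\Delta\text{ are Hurwitz}\}.
\]
A constant ratio $\alpha_k/\beta_k$ handles $\mathcal B$ but must be tuned to the problem. Separated time-scales, $\beta_k/\alpha_k\to0$, handle the smaller set $\mathcal D$ without tuning.

These are only two of the possible regimes. We take up both questions over all deterministic step-size sequences, leaving the recursion itself unchanged. Our contributions are the following.
\begin{enumerate}
\item \textbf{Exact condition for a common schedule.} Theorem~\ref{thm:main} decides, for any family of invertible systems, whether one schedule solves all of its members. It needs no compactness, genericity or bound on the dimension, and it holds for any number of blocks. The accompanying rate is the best possible (Proposition~\ref{prop:omega}).
\item \textbf{The largest tuning-free extension of $\mathcal D$.} One schedule solves $\mathcal D$ together with almost every system with $\tr A_{22}>0$, however many of its modes are unstable. We identify the class it solves and prove that it cannot be enlarged (Corollary~\ref{cor:E}).
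\item \textbf{Positive step sizes.} Theorem~\ref{thm:pos} characterizes, outside a null set, the systems solvable with positive square-summable step sizes. They form a strictly larger set than $\mathcal B$.
\item \textbf{Applications.} We derive local convergence for nonlinear SA, a two-step-size form of off-policy TD(0) that needs no gradient correction, and an impossibility result for noisy bilinear games.
\end{enumerate}
These results concern what step sizes can achieve. Our schedules come from an approximation argument, and their constants may be very large. We do not propose them as practical algorithms.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:form} fixes the setting. The results are in Section~\ref{sec:main}, the ideas behind them in Section~\ref{sec:sketch}, and open questions in Section~\ref{sec:conc}. The appendices contain the complete proofs.

\begin{table}[t]
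\centering\small
\caption{Systems solved by recursion \eqref{eq:tts}. The last column records whether the condition is proved necessary over all step sizes of the given sign. In Theorem~\ref{thm:pos} the step sizes are square-summable.}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|l|}
\hline
Reference & Step sizes & Noise & Systems & Converse\\\hline
\cite{KMN20,HKM24} & positive, $\beta_k/\alpha_k\to0$ & Markovian & $\mathcal D$ & no\\\hline
\cite{SY19,HKM24} & positive, tuned ratio & Markovian & $\mathcal B$ & no\\\hline
\cite{SA25} & real & none & convex-concave & no\\\hline\hline
Theorem~\ref{thm:main} & real, untuned & Markovian & trace condition & every family\\\hline
Theorem~\ref{thm:pos} & positive, tuned & Markovian & volume condition & almost every system\\\hline
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

\textbf{Two-time-scale SA.} The asymptotic covariance of \eqref{eq:tts} on $\mathcal D$ was found in \cite{KT04}. Finite-time bounds under Markovian noise are given in \cite{KMN20}, with the exact leading constant in \cite{HKM24}. Later work treats constant step sizes \cite{KDCX24} and nonlinear maps \cite{Cha25}. All of these assume stable mean dynamics. Stabilizing a matrix by a constant diagonal scaling goes back to Fisher and Fuller \cite{FF58}.

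\textbf{Unconventional step sizes.} The closest work in spirit is that of Shugart and Altschuler \cite{SA25}. They show that time-varying, asymmetric and sometimes negative steps make noiseless gradient descent-ascent converge on convex-concave problems, and they relate this to commutators of flows. Our positive results need no convexity, and our converse shows that their bilinear result has no analogue under persistent noise. Toonsi and Shamma \cite{TS23} stabilize mixed Nash equilibria with auxiliary states, and show that no dynamics in their class does so for all games.

\textbf{Control theory.} A trace criterion governs stabilization by vibrations \cite{Mee80} and by noise \cite{ACW83}. There the designer chooses the perturbing matrices, whereas in \eqref{eq:tts} they are the block rows of the unknown $A$. Using Lie brackets to produce polynomials in an unknown parameter is the idea of Li and Khaneja \cite{LK06}. Agrachev, Baryshnikov and Sarychev \cite{ABS16} prove an ensemble version of Chow's theorem for compact families under a bracket-span hypothesis. For one known generic system, the existence of a contracting signed control already follows from Chow's theorem. The content of Theorem~\ref{thm:main} is that one schedule serves all systems of a class, degenerate ones included, and that the condition is necessary.

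Our proof of Theorem~\ref{thm:pos} adapts two known ideas. One is the link between matrix semigroups with interior and invariant cones in exterior powers \cite{ST95,RSS06,CCSV}. The other is the mixing of Lyapunov exponents in the absence of domination \cite{BV05,BM15}. We prove the versions we need.

\textbf{Reinforcement learning.} Off-policy TD(0) can diverge \cite{Bai95}. The algorithms GTD2 and TDC \cite{SMP09} restore convergence by adding a second parameter vector, which places the enlarged system in $\mathcal D$.

\section{Problem Formulation}\label{sec:form}

Fix a number of blocks $m$. A \emph{system} is an invertible matrix $A\in\R^{d\times d}$, for any $d\ge1$, with an ordered partition of the coordinates into $m$ blocks, some of which may be empty. Let $P_i$ be the coordinate projection onto block $i$, and put $D(c)=\sum_ic^iP_i$ for $c\in\R^m$. A \emph{schedule} is a deterministic sequence $(h_k)_{k\ge1}$ in $\R^m$. We study
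\begin{equation}\label{eq:sa}
z_{k+1}=z_k+D(h_k)\big(b(O_k)-A(O_k)z_k\big).
\end{equation}
Recursion \eqref{eq:tts} is the case $m=2$, $z_k=(y_k,x_k)$, $h_k=(\beta_k,\alpha_k)$. We use the noise model of \cite{HKM24}.

\begin{assumption}\label{ass:noise}
The chain $\{O_k\}$ has finitely many states and is irreducible and aperiodic. Its stationary law $\mu$ satisfies $\E_\mu[A(O)]=A$. We write $z^*=A^{-1}\E_\mu[b(O)]$.
\end{assumption}

\begin{definition}
A schedule \emph{solves} $A$ if $\E\|z_k-z^*\|^2\to0$ for every $z_1$ and every noise model satisfying Assumption~\ref{ass:noise}. It solves $A$ \emph{at rate} $r_k$ if in each such case $\E\|z_k-z^*\|^2=\mathcal O(r_k)$. The constant may depend on $A$, the noise model and $z_1$.
\end{definition}

A subspace is \emph{invariant} if $A,P_1,\dots,P_m$ all map it into itself. The system is \emph{irreducible} if only $\{0\}$ and $\R^d$ are invariant. In general, take a maximal chain $\{0\}=W_0\subsetneq\dots\subsetneq W_q=\R^d$ of invariant subspaces. On each quotient $W_s/W_{s-1}$, the maps $A$ and $P_i$ induce an irreducible system, called a \emph{factor} of $A$. By the Jordan--H\"older theorem, the factors do not depend on the chain, up to order and changes of basis within blocks.

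\begin{definition}
The \emph{trace vector} of a system $B$ is $\tau(B)=(\tr B_{11},\dots,\tr B_{mm})$, where an empty block has trace zero. We write $\mathcal T(A)$ for the set of trace vectors of the factors of $A$.
\end{definition}

We say that $A$ has \emph{full Lie rank} if $P_1A,\dots,P_mA$ generate $\R^{d\times d}$ as a Lie algebra. Such a system is irreducible, so $\mathcal T(A)=\{\tau(A)\}$. This is the typical case.

\begin{proposition}\label{prop:generic}
For any partition with at least two nonempty blocks, the systems of full Lie rank form an open set whose complement has Lebesgue measure zero.
\end{proposition}

\section{Main Results}\label{sec:main}

Let $v=(v_1,\dots,v_m)$ be an ordered orthonormal basis of $\R^m$. Call $\tau\ne0$ \emph{$v$-positive} if the first nonzero number among $\langle v_1,\tau\rangle,\dots,\langle v_m,\tau\rangle$ is positive. Define
\[
\mathcal U_v=\{A:\text{every vector in }\mathcal T(A)\text{ is $v$-positive}\}.
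\]
This class contains systems of all dimensions.

\begin{theorem}\label{thm:main}
For any family $\mathcal F$ of systems, the following are equivalent.
\begin{enumerate}
\item[(a)] Some schedule solves every $A\in\mathcal F$.
\item[(b)] $0\notin\conv\bigcup_{A\in\mathcal F}\mathcal T(A)$.
\item[(c)] $\mathcal F\subset\mathcal U_v$ for some $v$.
\end{enumerate}
Moreover, let $\omega(k)\ge1$ tend to infinity. There is a square-summable schedule, depending only on $v$ and $\omega$, such that for every $A\in\mathcal U_v$, under Assumption~\ref{ass:noise},
\[
z_k\to z^*\quad\text{almost surely},\qquad \E\|z_k-z^*\|^2=\mathcal O\big(\omega(k)/k\big).
\]
Every finite subset of $\mathcal U_v$ is solved at rate $1/k$ by some schedule.
\end{theorem}

The convex hull in (b) is taken without closure. All results of this section are proved in Appendix~\ref{app:main}.

\textbf{Discussion of the condition.} If $m=1$, the factors correspond to the real eigenvalues and conjugate pairs of $A$. Condition (b) then says that all real parts have the same strict sign, which is the Hurwitz condition up to the sign of the step. With a second step size, a typical system has just one factor, and the $d$ conditions on eigenvalues collapse to one condition on traces.

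\textbf{Role of the noise.} The proof of (a)$\Rightarrow$(b) uses only additive i.i.d.\ noise and assumes nothing about the step sizes. Since $\tau(A)$ is the sum of the trace vectors of the factors, no schedule solves a system with $\tau(A)=0$. Hence no deterministic step sizes give mean-square convergence of noisy gradient descent-ascent on a nonsingular bilinear game. Without noise such step sizes exist \cite{SA25}.

\subsection{Choice of step size}

The schedule of Theorem~\ref{thm:main} runs in epochs of doubling length:
\begin{equation}\label{eq:schedule}
h_k=2^{-j}\,u_{n(j)}\big(2^{-j}k-1\big),\qquad 2^j\le k<2^{j+1},\quad j\ge0.
\end{equation}
Here $u_1,u_2,\dots:[0,1]\to\R^m$ are smooth functions depending only on $v$, and $n(j)$ tends slowly to infinity. For a finite family, one function serves in all epochs. For $\mathcal U_v$ as a whole, the factor $\omega$ is unavoidable.

\begin{proposition}\label{prop:omega}
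For any system $A$, no schedule solves all the systems $cA$, $0<c\le1$, at rate $1/k$.
\end{proposition}

\subsection{Single time-scale, two time-scales and arbitrary schedules}

\subsubsection{Guaranteed convergence without tuning}

Let $m=2$ and let $\mathcal E=\mathcal U_v$ for $v=((0,1),(1,0))$. Thus $A\in\mathcal E$ when each factor $B$ has either $\tr B_{22}>0$, or $\tr B_{22}=0$ and $\tr B_{11}>0$.

\begin{corollary}\label{cor:E}
One schedule $(\beta_k,\alpha_k)$ solves all of $\mathcal E$ at rate $\omega(k)/k$. The class $\mathcal E$ contains $\mathcal D$ and, for all block sizes $d_y,d_x\ge1$, almost every $A$ with $\tr A_{22}>0$. A schedule that solves all of $\mathcal D$ solves no system outside $\mathcal E$.
\end{corollary}

Consequently, almost every two-block system is solved by this schedule or by its negative.

\subsubsection{Problems solved with positive step sizes}

Let $\Sg$ be the set of finite products of the matrices $e^{-tP_iA}$, $t\ge0$. These are the mean transition matrices obtained by running one block at a time. For a subspace $V\neq\{0\}$, let $J(g,V)$ be the factor by which $g$ multiplies $\dim V$-dimensional volume in $V$.

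Call $r\in\{1,\dots,d-1\}$ \emph{split} if the following holds for some $c\in[0,\infty)^m$. When the eigenvalues of $D(c)A$ are listed with multiplicity by increasing real part, those in positions $r$ and $r+1$ are a nonreal conjugate pair, and no other has the same real part. The vector $c$ may depend on $r$.

\begin{theorem}\label{thm:pos}
If $A$ has full Lie rank, the following are equivalent.
\begin{enumerate}
\item[(a)] A nonnegative square-summable schedule solves $A$.
\item[(b)] For every subspace $V\ne\{0\}$ there is $g\in\Sg$ with $J(g,V)<1$.
\item[(c)] A strictly positive schedule with all $h_k^i=\Theta(1/k)$ solves $A$ at rate $1/k$.
\end{enumerate}
If in addition every $r<d$ is split, these conditions hold if and only if $\tr A_{ii}>0$ for some $i$. The implication (a)$\Rightarrow$(b) holds for every system.
\end{theorem}

In (b), the matrix $g$ may depend on $V$ and may stretch some directions of $V$. The theorem turns these separate volume contractions into one schedule that contracts every direction.

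\begin{example}\label{ex:beyond}
Take $d_y=1$, $d_x=2$ and
\[
A=\left[\begin{array}{c|cc}-7&-21&-12\\\hline 1&1&-1\\0&1&1\end{array}\right].
\]
The eigenvalues of $A$ are $-2\pm\mathrm i$ and $-1$, so with equal step sizes every mode is unstable. Also $\det A_\kappa=-5\kappa^2<0$, so $A\notin\mathcal B$. The eigenvalues of $P_2A$ are $0$ and $1\pm\mathrm i$. Thus $r=1$ is split with $c=(1,1)$, and $r=2$ is split with $c=(0,1)$.

To check the Lie rank, work in a complex eigenbasis of $P_2A$. The rank-one matrix $P_1A$ has no zero entry there, since a zero row or column would give $A$ and $P_2A$ a common eigenvalue. The six nonzero differences of eigenvalues of $P_2A$ are distinct, so repeated brackets with $P_2A$ isolate all off-diagonal matrix units. Together with $\tr P_2A\neq0$, this gives full Lie rank. Since $\tr A_{22}=2$, positive step sizes solve $A$ at rate $1/k$.
\end{example}

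\begin{example}\label{ex:negative}
Take $d_y=d_x=1$ and $A=\left[\begin{smallmatrix}1&-2\\-2&1\end{smallmatrix}\right]\in\mathcal E$. Each $e^{-tP_iA}$, $t\geq0$, has nonnegative entries and maps $\mathbf 1=(1,1)^\top$ to a vector that is entrywise at least $\mathbf 1$. So (b) fails for the line through $\mathbf 1$, and the schedule of Corollary~\ref{cor:E} must take negative steps.
\end{example}

Both examples persist under small perturbations. Let $\mathcal S_+$ be the set of systems solved by some nonnegative square-summable schedule, and $\mathcal S$ the set solved by some schedule. The comparison of \cite{HKM24} extends to
\[
\mathcal D\subsetneq\mathcal B\subsetneq\mathcal S_+\subsetneq\mathcal S=\{A:0\notin\conv\mathcal T(A)\}.
\]

\subsection{Nonlinear SA and games}

Replace $b(o)-A(o)z$ in \eqref{eq:sa} by a map $f(z,o)$ with $\E_\mu[f(z^*,O)]=0$. Suppose that for $z$ near $z^*$,
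\[
\|f(z,o)-f(z^*,o)+A(o)(z-z^*)\|\le\ell\|z-z^*\|^2 .
\]

\begin{proposition}\label{prop:nonlinear}
Suppose $\E_\mu[A(O)]\in\mathcal U_v$, and use the schedule of Theorem~\ref{thm:main}. Almost surely there is a finite $k_0$ such that every trajectory with $\|z_s-z^*\|\le1/\omega(s)$ at some time $s\ge k_0$ converges to $z^*$.
\end{proposition}

In gradient play for a smooth $m$-player game, $A_{ii}$ is the Hessian of the cost of player $i$ in that player's own variable. If all $A_{ii}$ are positive definite, each vector in $\mathcal T(A)$ is nonzero and entrywise nonnegative. So one schedule, with $v_1$ proportional to $(1,\dots,1)$, makes every such Nash equilibrium with invertible $A$ locally attracting in the above sense. No monotonicity is needed.

\subsection{Application in reinforcement learning}

Consider off-policy evaluation in a finite Markov decision process with discount $\gamma<1$ and features $\phi(s)\in\R^d$ of unit norm. Assume that the behavior policy covers the target policy and induces an irreducible aperiodic chain. Let $\rho_k$ be the importance ratio and $\delta_k=r_k+\gamma\phi(s_{k+1})^\top\theta_k-\phi(s_k)^\top\theta_k$ the TD error. We give one unit direction $\nu$ its own step size:
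\[
\theta_{k+1}=\theta_k+\big(\beta_k(I-\nu\nu^\top)+\alpha_k\nu\nu^\top\big)\rho_k\delta_k\phi(s_k).
\]
The mean matrix is $A=\E[\rho\,\phi(s)(\phi(s)-\gamma\phi(s'))^\top]$.

\begin{corollary}\label{cor:td}
There is one schedule with the following property. In every such problem where $A$ has distinct nonzero eigenvalues, and for almost every $\nu$, the iterates converge almost surely to the TD fixed point, with mean squared error $\mathcal O(\omega(k)/k)$.
\end{corollary}

Unit features do not make ordinary TD(0) stable. Take three states with features $(1/2,\pm\sqrt3/2)$ and $(1,0)$. Let the behavior policy pick the next state uniformly, let the target policy always pick the third, and let $\gamma=0.9$. Then $A=\diag(-0.1,0.5)$.

\section{Proof Sketch}\label{sec:sketch}

Put $X_i=P_iA$. Many small steps on block $i$ approximate $e^{tX_i}$, with either sign of $t$. Products of these matrices approximate $e^{-L(A)}$ for any Lie polynomial $L$ in the $X_i$, by a recipe independent of $A$. So we look for Lie polynomials $L_n$ such that, for each $A$ in the class, $-L_n(A)$ is eventually Hurwitz.

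We begin with two scalar blocks. The matrix $C=[X_1,X_2]$ is traceless, has determinant $A_{12}A_{21}\det A$, and anticommutes with $A_0=A-\frac12(\tr A)I$. Hence $T=(\ad C)^2$ kills $I$ and multiplies $A_0$ by $\lambda=-4A_{12}A_{21}\det A$. For a polynomial $q$ with $q(0)=1$,
\[
q(T)A=\tfrac12(\tr A)I+q(\lambda)A_0 .
\]
The left side is a Lie polynomial. With $q_n(\lambda)=(1-\lambda^2/n)^{n^2}$, it tends to $\frac12(\tr A)I$ for every irreducible $A$. The step sizes thus replace $A$ by its mean eigenvalue without knowing $A$.

\subsection{Higher dimensions and degenerate systems}

On an irreducible factor, the $X_i$ generate a reductive Lie algebra. Its center carries the trace, and we need to remove the semisimple part. We face two difficulties. The eigenvalues of $T$ may be complex, which we handle with Runge's theorem. Also, a given $T$ may be singular on the semisimple part for some systems. We therefore list countably many operators, one of which is invertible for any given factor, and apply their filters in succession. Each filter is made accurate enough to offset the worst amplification by the later ones in the list.

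\subsection{Handling the noise}

Over an epoch of $N$ steps, the recursion follows its mean flow up to an error of order $N^{-1/2}$. A fixed contraction per doubling epoch then gives the rate. For the converse we track $\log\det$ of the error covariance. A step changes it by $-2\langle h_k,\tau\rangle$ plus terms quadratic in the step. Once the covariance is small, the quadratic gain from fresh noise outweighs any quadratic contraction. Convergence therefore forces $\sum_k\langle h_k,\tau\rangle=+\infty$ for every factor.

\subsection{Positive step sizes}

For each $r$ there are two cases. In the first, $\Sg$ preserves a cone in the $r$-th exterior power, and shrinking the volume of one particular subspace shrinks all $r$-dimensional volumes. In the second, some bounded $g'\in\Sg$ sends the most expanded $r$-plane of $g$ to a plane that $g$ expands less. The product $gg'g$ then averages the $r$-th and $(r+1)$-st growth rates. Repeating this converts contraction of volume into contraction of length.

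\section{Conclusion and Future Directions}\label{sec:conc}

With real step sizes, the families that two-time-scale linear SA can solve are described exactly by the block traces of their irreducible factors. With positive step sizes, almost every system is governed by a volume condition, which is strictly weaker than membership in $\mathcal B$.

Three questions remain open. We have no useful bound on the constants in Theorem~\ref{thm:main}, and it would be valuable to find classes on which they are polynomial in the dimension. Condition (b) of Theorem~\ref{thm:pos} is reduced to a finite test only when every index is split. Finally, we do not know which infinite families share a positive schedule.

\appendix

\section{Notation and Standard Facts}

Norms of vectors are Euclidean and norms of matrices are spectral. Constants $C$ may change from line to line. We write $X_i=P_iA$, $D_k=D(h_k)$, $e_k=z_k-z^*$ and $(\ad X)Y=XY-YX$.

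A \emph{Lie polynomial} $L$ is a real linear combination of $m$ letters and their iterated commutators. Its value at $X_1,\dots,X_m$ is $L(A)$. A \emph{control} is a $C^1$ function $u:[0,1]\to\R^m$, and we put $|u|=1+\max_{i,t}|u^i(t)|+\max_{i,t}|\dot u^i(t)|$. We write $\Phi_u(A)=\Phi(1)$, where
\[
\dot\Phi(t)=-D(u(t))A\Phi(t),\qquad\Phi(0)=I,
\]
and use the same notation for step functions $u$. Epoch $j$ consists of the times $2^j\le k<2^{j+1}$. It \emph{uses} the control $u$ if $h_k=2^{-j}u(2^{-j}k-1)$ at those times.

The action of $g$ on $\Lambda^r\R^d$ is denoted $g^{[r]}$. We put $p_r(g)=\log\|g^{[r]}\|$, the logarithm of the product of the $r$ largest singular values, and $p_0=0$. A vector $\xi=a_1\wedge\dots\wedge a_r$ is called \emph{decomposable}. If it has norm one, then $\|g^{[r]}\xi\|=J(g,\mathrm{span}(a_1,\dots,a_r))$. Call $r$ \emph{oriented} if there are nonzero decomposable $\xi,\zeta$ with
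\[
\langle\zeta,g^{[r]}\xi\rangle\ge0\quad\text{for all }g\in\Sg .
\]
The index $d$ is oriented because $\det g>0$.

We use four classical results.
\begin{itemize}
\item[(F1)] A Lie algebra of real matrices that acts irreducibly is the direct sum of its center and its derived algebra, and the latter is semisimple or zero \cite[Ch.~I, \S6.4]{Bou89}.
\item[(F2)] If $K\subset\mathbb C$ is compact with connected complement, every function holomorphic near $K$ is a uniform limit on $K$ of polynomials \cite[Theorem 13.7]{Rud87}.
\item[(F3)] If the Lie algebra generated by a family of smooth vector fields spans every tangent space, the set reachable from a point by forward flows has nonempty interior \cite{Kre74}. For the fields $g\mapsto-X_ig$ on $GL_d(\R)$, this says that $\Sg$ has nonempty interior under full Lie rank.
\item[(F4)] If a matrix preserves a closed convex pointed cone with nonempty interior, its spectral radius is one of its eigenvalues \cite{Bir67}.
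\end{itemize}

\section{Proofs of the Results in the Main Paper}\label{app:main}

The lemmas cited here are stated and proved in Appendix~\ref{app:lemmas}.

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Full Lie rank means that some $d^2$ iterated brackets are linearly independent, which is the nonvanishing of a polynomial in $A$. So one example for each partition suffices. Merging blocks can only shrink the Lie algebra, so we may assume two blocks, of sizes $p\ge q\ge1$.

Let $\Lambda=\diag(3,3^2,\dots,3^p)$, and let $H\in\R^{p\times q}$ have rank $q$ and positive entries. Put
\[
X=\begin{bmatrix}\Lambda&0\\0&0\end{bmatrix},\quad
Y=\begin{bmatrix}HH^\top&H\\H^\top&I\end{bmatrix},\quad
R=\begin{bmatrix}I&H\\0&I\end{bmatrix},\quad
A=\begin{bmatrix}\Lambda&\Lambda H\\H^\top&I+H^\top H\end{bmatrix}.
\]
Then $P_1A=R^{-1}XR$ and $P_2A=R^{-1}YR$.

The Lie algebra generated by $X,Y$ contains the component of $Y$ in each eigenspace of $\ad X$. The numbers $3^i-3^j$ ($i\ne j$) and $\pm3^i$ are nonzero and distinct. So the algebra contains the matrix units $E_{ij}$ for distinct $i,j\le p$. It also contains each matrix obtained from $Y$ by keeping only one row of the upper right block, and its transpose. The rows of $H$ span $\R^q$, so brackets with the $E_{ij}$ give all matrices supported on the off-diagonal blocks. These generate all traceless matrices, and $\tr X\ne0$.
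\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(a)$\Rightarrow$(b).} Let $B$ be a factor of a member of $\mathcal F$. In Lemma~\ref{lem:volume} we have $\log\det\Sigma_k\to-\infty$, and \eqref{eq:logdet} holds for all large $k$. Summing it gives
\begin{equation}\label{eq:diverge}
\Big\langle\sum_{l\le k}h_l,\ \tau(B)\Big\rangle\to+\infty .
\end{equation}
The same limit holds for any convex combination of finitely many such trace vectors. So no such combination is zero.

\emph{(b)$\Rightarrow$(c).} Let $K$ be the convex hull. Since $0\notin K$, there is a unit vector $v_1$ with $\langle v_1,\cdot\rangle\ge0$ on $K$. Repeat inside $v_1^\perp$ with the convex set $K\cap v_1^\perp$, and continue, choosing arbitrarily once the set is empty. Every point of $K$ is $v$-positive for the resulting basis.

\emph{(c)$\Rightarrow$(a) and the rate.} Take the Lie polynomials $L_n$ of Lemma~\ref{lem:lie}. Consider the systems with $d\le n$ and $\|A\|\le n$ for which all eigenvalues of $L_n(A)$ have real part at least $n^{-m}$. Their matrices $L_n(A)$ are bounded, so Schur triangularization gives
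\[
\|e^{-tL_n(A)}\|\le C_n(1+t)^ne^{-tn^{-m}},\qquad t\ge0 .
\]
Choose $t_n$ making the right side at most $1/16$. By Lemma~\ref{lem:realize}, choose a control $u_n$ with $\|\Phi_{u_n}(A)-e^{-t_nL_n(A)}\|\le1/16$ whenever $\|A\|\le n$. Then each $A\in\mathcal U_v$ satisfies
\begin{equation}\label{eq:contract}
\|\Phi_{u_n}(A)\|\le1/8\quad\text{for all sufficiently large }n .
\end{equation}

Put $\omega_0=1$ and $\omega_j=\min\{\omega_{j-1}+1,\ \inf_{k\ge2^j}\omega(k)\}$. This sequence is nondecreasing, tends to infinity, and satisfies $\omega_j\le j+1$. Let $n(j)$ be the largest $n\le j+1$ with $\max_{l\le n}|u_l|^2\le\log\omega_j$, or $1$ if there is none. Then $n(j)$ is nondecreasing and tends to infinity. Define the schedule by \eqref{eq:schedule}.

Let $U_j=\max_{l\le n(j)}|u_l|$. For large $j$ we have $U_j\le\sqrt{\log\omega_j}$. Hence $\sum_k\|h_k\|^2\le m\sum_jU_j^22^{-j}<\infty$. For any fixed noise model, the constants $G_j$ of Lemma~\ref{lem:epoch} satisfy $\log G_j=\mathcal O(U_j)$, so
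\begin{equation}\label{eq:slow}
G_j^p=o(\omega_j)\quad\text{for every }p>0 .
\end{equation}
By \eqref{eq:contract} and \eqref{eq:slow}, Lemma~\ref{lem:rate} applies to each $A\in\mathcal U_v$. It gives almost sure convergence and $\E\|e_k\|^2=\mathcal O(\omega_j2^{-j})=\mathcal O(\omega(k)/k)$ for $k$ in epoch $j$.

For a finite family, one $u_n$ satisfies \eqref{eq:contract} for all members. Using it in every epoch makes $G_j$ constant, and Lemma~\ref{lem:rate} gives the rate $1/k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:omega}]
Suppose such a schedule exists. Put $s_k=\sum_{l\le k}\langle h_l,\tau(A)\rangle$, which tends to $+\infty$ by \eqref{eq:diverge}. Apply Lemma~\ref{lem:volume} with $B=A$ and $\varepsilon=C/k$. Summing \eqref{eq:logdet} gives $\sum_{l\le k}l\|D_l\|^2\le Cs_k$ for large $k$. Since $|\langle h_l,\tau(A)\rangle|\le d\|A\|\|D_l\|$, the Cauchy--Schwarz inequality gives
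\[
s_k^2\le C\log k\sum_{l\le k}l\|D_l\|^2\le C_0\,s_k\log k .
\]
So $s_k\le C_0\log k$. Now apply the lemma to $cA$. Its covariance satisfies $\log\det\Sigma_{k+1}\ge-2cC_0\log k-C$. The rate $1/k$ requires $\log\det\Sigma_{k+1}\le-d\log k+C$. These bounds are incompatible when $2cC_0<d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:E}]
The first claim is part of Theorem~\ref{thm:main}. The claim about almost every $A$ follows from Proposition~\ref{prop:generic}.

Let $A\in\mathcal D$. In bases of the two blocks adapted to a maximal chain, every $A_{ij}$ is block upper triangular, and so are $A_{22}^{-1}$ and $\Delta$. Let $B$ be a factor. If its second block is nonempty, $B_{22}$ is a diagonal block of $A_{22}$, so $\tr B_{22}>0$. Otherwise $B=B_{11}$ is a diagonal block of $\Delta$, so $\tr B_{11}>0$. Hence $A\in\mathcal E$.

Conversely, every $v$-positive vector occurs as the trace vector of a factor of a member of $\mathcal D$. For $(t,s)$ with $s>0$, take $\left[\begin{smallmatrix}t&1\\-c&s\end{smallmatrix}\right]$ with $c>\max(0,-ts)$. For $(t,0)$ with $t>0$, take $tI$. If $A\notin\mathcal E$, some $\tau\in\mathcal T(A)$ is zero or has $v$-positive negative. So $\mathcal D\cup\{A\}$ violates condition (b) of Theorem~\ref{thm:main}.
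\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
The implication (c)$\Rightarrow$(a) is immediate.

\emph{(a)$\Rightarrow$(b).} Take $M_k$ and $\Sigma_k\to0$ from Lemma~\ref{lem:volume} with $B=A$, and put $M_{k,l}=M_{k-1}\cdots M_l$. Then
\[
\Sigma_k=M_{k,1}M_{k,1}^\top+\sum_{l<k}M_{k,l+1}D_l^2M_{k,l+1}^\top .
\]
Let $Z_1=I$ and $Z_{k+1}=e^{-D_kA}Z_k$. The exponential series gives $e^{-D_kA}=M_k+D_kR_k$ with $\|R_k\|\le C\|D_k\|$. Thus $Z_k=M_{k,1}+\sum_{l<k}M_{k,l+1}D_lR_lZ_l$. Writing this as a block row times a block column,
\[
\|Z_k\|^2\le\|\Sigma_k\|\Big(1+C\sum_{l<k}\|D_l\|^2\|Z_l\|^2\Big).
\]
Square summability and Gr\"onwall's inequality show that the bracket is bounded, so $Z_k\to0$. Since $h_k\geq0$, the Lie product formula places $Z_k$ in the closure of $\Sg$. Hence some $g\in\Sg$ has $\|g\|<1$, which gives (b). The Lie rank was not used.

\emph{(b)$\Rightarrow$(c).} Let $q$ be the smallest oriented index. The set of $q$-dimensional subspaces is compact, so (b) holds on it with a uniform bound $J(g,V)\le\theta<1$. Since $J(g'g,V)=J(g',gV)J(g,V)$, we get $\inf_{g\in\Sg}J(g,V)=0$ for each such $V$. Lemma~\ref{lem:cone}(i) now gives
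\begin{equation}\label{eq:pq}
\inf_{g\in\Sg}p_q(g)=-\infty .
\end{equation}

We claim that \eqref{eq:pq} yields $g\in\Sg$ with $\|g\|<1$. This is clear if $q=1$. Otherwise let $C_1\geq0$ be a constant valid in Lemma~\ref{lem:cone}(ii) for all $r<q$, and choose $g_0$ with $p_q(g_0)<-qC_1$. Let $r_0,r_1,\dots$ cycle through $1,\dots,q-1$. Define $g_{n+1}=g_ng_n'g_n$, with $g_n'$ given by Lemma~\ref{lem:cone}(ii) for the index $r_n$.

Put $a^n=2^{-n}(p_0(g_n),\dots,p_q(g_n))$. Let $\Gamma_r$ replace coordinate $r$ of a vector by the mean of its two neighbors. The lemma gives, entrywise,
\[
a^{n+1}\le\Gamma_{r_n}a^n+2^{-n-1}C_1\mathbf 1 .
\]
Each $\Gamma_r$ is linear, preserves order and fixes $\mathbf 1$. Hence $a^n\le\Gamma_{r_{n-1}}\cdots\Gamma_{r_0}a^0+C_1\mathbf 1$. The product is the Gauss--Seidel iteration for the discrete Laplace equation with boundary values $0$ and $p_q(g_0)$. That system is positive definite, so the iteration converges to its solution, the linear interpolant. Therefore
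\[
\limsup_n2^{-n}\log\|g_n\|\le p_q(g_0)/q+C_1<0,
\]
which proves the claim.

A power of $g$ has norm below $1/8$ and equals $\Phi_u(A)$ for a nonnegative step function $u$. Approximating in $L^1$, we obtain a strictly positive control with $\|\Phi_u(A)\|\le1/8$. Use it in every epoch. Then $h_k^i=\Theta(1/k)$, and Lemma~\ref{lem:rate} gives (c).

\emph{The split case.} Let $r$ be split, with vector $c$ and ordered eigenvalues $\lambda_1,\dots,\lambda_d$. The sum $\sigma=\lambda_1+\dots+\lambda_{r-1}$ is real. The eigenvalues of largest modulus of $(e^{-tD(c)A})^{[r]}$ are exactly $e^{-t(\sigma+\lambda_r)}$ and its conjugate. They are nonreal for small $t>0$. As $e^{-tD(c)A}$ lies in the closure of $\Sg$, (F4) and Lemma~\ref{lem:cone}(i) show that $r$ is not oriented.

If every $r<d$ is split, then $q=d$. Since $\det e^{-tX_i}=e^{-t\tr A_{ii}}$, a positive block trace gives \eqref{eq:pq} and hence (c). If no block trace is positive, (b) fails for $V=\R^d$.
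\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonlinear}]
Use Lemma~\ref{lem:epoch} with $w(o)=f(z^*,o)$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $\eta_j\le2^{-j/4}$ for all large $j$. We work on this event.

For $2^j\le s\le k\le2^{j+1}$,
\[
e_k=\Psi_{k,s}e_s+\chi_{k,s}+\sum_{l=s}^{k-1}\Psi_{k,l+1}D_lr_l,
\]
where $\|r_l\|\le\ell\|e_l\|^2$ while $z_l$ is near $z^*$. Put $\epsilon=\|e_s\|+\eta_j$. Suppose $4\ell G_j^2\epsilon\le1$ and the quadratic bound holds within distance $2G_j\epsilon$ of $z^*$. Induction on $k$ then shows that the last sum has norm at most $4\ell G_j^3\epsilon^2$, and that $\|e_k\|\le2G_j\epsilon$.

Let $\varrho_j=\omega_j^{-1/2}$, so that $\varrho_{j+1}\ge\varrho_j/2$. By \eqref{eq:slow}, $G_j^3\varrho_j\to0$ and $G_j\eta_j=o(\varrho_j)$. So the following holds for all large $j$. If $s$ is in epoch $j$ and $\|e_s\|\le1/\omega(s)\le\varrho_j^2$, then $\|e_{2^{j+1}}\|\le4G_j\varrho_j^2\le\varrho_{j+1}$. If $\|e_{2^j}\|\le\varrho_j$, then $\|e_k\|\le4G_j\varrho_j$ throughout epoch $j$, and by \eqref{eq:contract},
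\[
\|e_{2^{j+1}}\|\le\big(\tfrac18+G_j\eta_j\big)\varrho_j+G_j\eta_j+16\ell G_j^3\varrho_j^2\le\varrho_{j+1}.
\]
Induction over the epochs gives $e_k\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:td}]
In an orthonormal basis ending with $\nu$, the algorithm has the form \eqref{eq:tts}, driven by the chain of transitions. Since $\rho\geq0$ and $\E\rho=1$,
\[
\tr A=\E\big[\rho\,(1-\gamma\phi(s)^\top\phi(s'))\big]\ge1-\gamma .
\]
As $A$ has distinct eigenvalues, almost every $\nu$ is a cyclic vector of both $A$ and $A^\top$. An invariant subspace either contains $\nu$ or is orthogonal to it. In the first case it is $\R^d$. In the second it is orthogonal to every $(A^\top)^l\nu$, so it is zero. The system is therefore irreducible, and Theorem~\ref{thm:main} applies with $v_1=(1,1)/\sqrt2$.
\end{proof}

\section{Lemmas}\label{app:lemmas}

\subsection{Technical lemmas}

\begin{lemma}\label{lem:volume}
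Let $(h_k)$ solve $A$, and let $B$ be $A$ or one of its factors, of dimension $p$. Let $D_k$ act on the space of $B$, and put
\[
M_k=I-D_kB,\qquad\Sigma_1=I,\qquad\Sigma_{k+1}=M_k\Sigma_kM_k^\top+D_k^2 .
\]
Then $\Sigma_k\succ0$ and $\Sigma_k\to0$, with $\|\Sigma_k\|=\mathcal O(1/k)$ if $A$ is solved at rate $1/k$. Whenever $\|\Sigma_{k+1}\|\le\varepsilon\le1/(8p\|B\|^2)$,
\begin{equation}\label{eq:logdet}
\log\det\Sigma_{k+1}\ge\log\det\Sigma_k-2\langle h_k,\tau(B)\rangle+\frac{\|D_k\|^2}{4\varepsilon}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:runge}
Let
\[
K_n=[-n,-1/n]\cup[1/n,n]\cup\{\lambda\in\mathbb C:|\mathrm{Re}\,\lambda|\le n,\ 1/n\le|\mathrm{Im}\,\lambda|\le n\}.
\]
For all $n\ge1$ and $\varepsilon>0$ there is a real polynomial $q$ such that $\lambda^n$ divides $q(\lambda)-1$, and $|q^{(r)}|\le\varepsilon$ on $K_n$ for $0\le r\le n$.
\end{lemma}

\begin{lemma}\label{lem:lie}
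For each $v$ there are Lie polynomials $L_1,L_2,\dots$ with the following property. For every $A\in\mathcal U_v$ and all sufficiently large $n$, every eigenvalue of $L_n(A)$ has real part at least $n^{-m}$.
\end{lemma}

\begin{lemma}\label{lem:realize}
For each Lie polynomial $L$ and all $R,\varepsilon>0$, there is a control $u$ such that $\|\Phi_u(A)-e^{L(A)}\|\le\varepsilon$ for all systems with $\|A\|\le R$, in every dimension.
\end{lemma}

For the next two lemmas, fix a noise model. Put $w(o)=b(o)-A(o)z^*$, and let $a\ge1$ bound $\|A(o)\|$ and $\|w(o)\|$. Define
\[
\Psi_{k,s}=(I-D_{k-1}A(O_{k-1}))\cdots(I-D_sA(O_s)),\qquad
\chi_{k,s}=\sum_{l=s}^{k-1}\Psi_{k,l+1}D_lw(O_l),
\]
so that $e_k=\Psi_{k,s}e_s+\chi_{k,s}$. With $N=2^j$, put
\[
\eta_j=\frac1N\bigg(1+\max_{N\le k\le2N}\Big\|\sum_{l=N}^{k-1}(A(O_l)-A)\Big\|+\max_{N\le k\le2N}\Big\|\sum_{l=N}^{k-1}w(O_l)\Big\|\bigg).
\]

\begin{lemma}\label{lem:epoch}
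There is a constant $c$, independent of $j$, with $\E[\eta_j^2\mid O_1,\dots,O_N]\le c/N$. Suppose epoch $j$ uses a control $u$ with $|u|\le U_j$, and put $G_j=6a^2U_j^2e^{2aU_j}$. Then for $N\le s\le k\le2N$,
\[
\|\Psi_{k,s}\|\le G_j,\quad\sum_{l=s}^{k-1}\|\Psi_{k,l+1}D_l\|\le G_j,\quad
\|\chi_{k,s}\|\le G_j\eta_j,\quad\|\Psi_{2N,N}-\Phi_u(A)\|\le G_j\eta_j .
\]
\end{lemma}

\begin{lemma}\label{lem:rate}
Suppose each epoch $j$ uses a control $u_{(j)}$ with $|u_{(j)}|\le U_j$, where $U_j$ is nondecreasing and $G_j^4=\mathcal O(j+1)$. If $\|\Phi_{u_{(j)}}(A)\|\le1/8$ for all large $j$, then
\[
\E\max_{2^j\le k\le2^{j+1}}\|e_k\|^2=\mathcal O(G_j^42^{-j}),
\]
and $e_k\to0$ almost surely.
\end{lemma}

\begin{lemma}\label{lem:cone}
Let $A$ have full Lie rank.
\begin{enumerate}
\item[(i)] If $r$ is oriented, the matrices $g^{[r]}$, $g\in\Sg$, preserve a common closed convex pointed cone with nonempty interior. There are also an $r$-dimensional subspace $V_0$ and a constant $C$ with $\|g^{[r]}\|\le CJ(g,V_0)$ for all $g\in\Sg$.
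\item[(ii)] If $r$ is not oriented, there is a constant $C$ such that for each $g\in\Sg$, some $g'\in\Sg$ satisfies
\[
p_r(gg'g)\le p_{r-1}(g)+p_{r+1}(g)+C,\qquad p_i(gg'g)\le2p_i(g)+C\quad\text{for all }i.
\]
\end{enumerate}
\end{lemma}

\subsection{Proofs of the technical lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Let $B$ act on $W/W'$, where $W'\subset W$ are invariant. Choose $a_1,\dots,a_p\in W$, each inside one block, whose images form the basis in which $B$ is written. Take $A(o)\equiv A$. Let $z_1$ and the $b(O_k)$ be independent copies of $\sum_i\pm a_i$, with independent uniform signs. This satisfies Assumption~\ref{ass:noise} with $z^*=0$, and $z_1$ takes finitely many values. The iterates stay in $W$, and their images in $W/W'$ have covariance $\Sigma_k$. This gives the claims on convergence and rate.

Suppose $\Sigma_k\succ0$ and $x^\top\Sigma_{k+1}x=0$. Then $D_kx=0$ and $0=M_k^\top x=x-B^\top D_kx=x$. By induction, all $\Sigma_k$ are positive definite.

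Now assume the bound on $\|\Sigma_{k+1}\|$. Then $\|D_k\|^2\le\varepsilon$, so $\|D_kB\|\le1/2$. For $|\lambda|\le1/2$ we have $\log|1-\lambda|\ge-\mathrm{Re}\,\lambda-|\lambda|^2$. Summing over the eigenvalues of $D_kB$,
\[
2\log|\det M_k|\ge-2\langle h_k,\tau(B)\rangle-2p\|B\|^2\|D_k\|^2\ge-2\langle h_k,\tau(B)\rangle-\frac{\|D_k\|^2}{4\varepsilon}.
\]
The matrix $\Sigma'=M_k\Sigma_kM_k^\top$ satisfies $0\prec\Sigma'\preceq\varepsilon I$. Hence
\[
\log\det\Sigma_{k+1}-\log\det\Sigma'=\log\det\big(I+D_k(\Sigma')^{-1}D_k\big)\ge\log\Big(1+\frac{\|D_k\|^2}{\varepsilon}\Big)\ge\frac{\|D_k\|^2}{2\varepsilon}.
\]
Adding the two displays proves \eqref{eq:logdet}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:runge}]
The set $K_n$ is a union of four disjoint compact convex sets and omits $0$. By (F2), applied to $\lambda^{-n}$, there is a polynomial $f$ with $|1-\lambda^nf(\lambda)|\le1/2$ on $K_n$. Since $K_n$ is symmetric about the real axis, the bound survives replacing the coefficients of $f$ by their real parts. Take $q=(1-\lambda^nf)^N$. On $K_n$, its derivatives of order at most $n$ are $\mathcal O(N^n2^{-N})$ as $N\to\infty$.
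\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lie}]
\emph{Construction.} List as $T_1,T_2,\dots$ all noncommutative polynomials in $m$ letters with rational coefficients and zero constant term. We evaluate them at $\ad X_1,\dots,\ad X_m$, so they map Lie polynomials to Lie polynomials.

For each $n$, choose polynomials $q_{n,n},q_{n,n-1},\dots,q_{n,1}$ in this order. Given those with second index above $l$, let $M_{n,l}\ge1$ bound the norm of the operator
\[
q_{n,l+1}(T_{l+1})\cdots q_{n,n}(T_n)
\]
over all systems of norm at most $n$. Such a bound exists because $\|\ad X_i\|\le2n$. Let $q_{n,l}$ be given by Lemma~\ref{lem:runge} with $\varepsilon_{n,l}=n^{-m}/M_{n,l}$. Define
\[
c_n=\sum_{r=1}^mn^{1-r}v_r,\qquad Q_n=q_{n,1}(T_1)\cdots q_{n,n}(T_n),\qquad L_n=Q_n\sum_{i=1}^mc_n^iX_i .
\]

In a basis adapted to a maximal chain, $L_n(A)$ is block upper triangular, with diagonal blocks $L_n(B)$ for the factors $B$. So it suffices to treat one irreducible $B$, of dimension $p$, with $v$-positive trace vector. From now on $X_i=P_iB$, and constants may depend on $B$.

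\emph{Step 1: the Lie algebra.} A subspace preserved by all $X_i$ is preserved by $B=\sum_iX_i$, hence by $B^{-1}$, and hence by $P_i=X_iB^{-1}$. So the Lie algebra generated by the $X_i$ acts irreducibly. By (F1) it equals $\mathfrak z\oplus\mathfrak s$, where $\mathfrak z$ is its center and $\mathfrak s$ its derived algebra. The elements of $\mathfrak s$ are traceless.

By Schur's lemma, $\mathfrak z$ lies in a division algebra, so each $Z\in\mathfrak z$ has an irreducible real minimal polynomial. Thus $Z$ is diagonalizable over $\mathbb C$, and all its eigenvalues have real part $\tr Z/p$. The elements of $\mathfrak z$ commute, so one basis diagonalizes them all.

Write $\sum_ic_n^iX_i=Z_n+S_n$ with $Z_n\in\mathfrak z$ and $S_n\in\mathfrak s$. The sequence $S_n$ is bounded, and $\tr Z_n=\langle c_n,\tau(B)\rangle$. Each $T_l$ kills $\mathfrak z$ and preserves $\mathfrak s$, and $q_{n,l}(0)=1$. Therefore
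\begin{equation}\label{eq:split}
L_n(B)=Z_n+Q_nS_n .
\end{equation}

\emph{Step 2: some $T_l$ is invertible on $\mathfrak s$.} If $\mathfrak s=0$, go to Step 4. Otherwise let $(E_b)$ and $(E^b)$ be bases of $\mathfrak s$ that are dual for its Killing form. The Casimir operator $\sum_b\ad E_b\,\ad E^b$ is the identity on $\mathfrak s$. Each $E_b$ and $E^b$ is a Lie polynomial in the $X_i$, and $\ad[X,Y]=[\ad X,\ad Y]$. So the identity of $\mathfrak s$ is a polynomial in the $\ad X_i$ with zero constant term. A close rational approximation of its coefficients gives an index $l_0$ for which $T_{l_0}$ is invertible on $\mathfrak s$.

\emph{Step 3: $Q_n$ is small on $\mathfrak s$.} Fix $l\le l_0$. Let $\Pi_\lambda$ be the spectral projections of $T_l$ on the complexification of $\mathfrak s$. On that space, for any polynomial $q$,
\[
q(T_l)=\sum_\lambda\ \sum_{r<\dim\mathfrak s}\frac{q^{(r)}(\lambda)}{r!}(T_l-\lambda)^r\Pi_\lambda .
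\]
The sets $K_n$ increase to $\mathbb C\setminus\{0\}$. For large $n$, all nonzero eigenvalues lie in $K_n$ and $n\ge\dim\mathfrak s$. Then $\|q_{n,l}(T_l)-\Pi_0\|\le C\varepsilon_{n,l}$, where $\Pi_0=0$ for $l=l_0$.

So on $\mathfrak s$, the finitely many terms of the product $Q_n$ with $l<l_0$ are bounded, and the term $l=l_0$ has norm at most $Cn^{-m}/M_{n,l_0}$. Once $n\ge\|B\|$, the product of the remaining terms has norm at most $M_{n,l_0}$. Hence $\|Q_nS_n\|\le Cn^{-m}$.

\emph{Step 4: the eigenvalues.} Since $\tau(B)$ is $v$-positive, there is $\delta>0$ with $\langle c_n,\tau(B)\rangle\ge\delta n^{1-m}$ for large $n$. Apply Gershgorin's theorem to \eqref{eq:split} in the fixed basis that diagonalizes $\mathfrak z$. Every eigenvalue of $L_n(B)$ has real part at least $\delta n^{1-m}/p-Cn^{-m}$, which exceeds $n^{-m}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
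Consider matrix-valued functions on the class of all systems with $\|A\|\le R$. Let $\mathcal G$ be the set of uniform limits of finite products of the functions $e^{tX_i}$, $t\in\R$. Its members are bounded, and it is closed under products and uniform limits. The exponential series gives
\[
(e^{X/N}e^{Y/N})^N=e^{X+Y}+\mathcal O(1/N),\qquad
(e^{X/N}e^{Y/N}e^{-X/N}e^{-Y/N})^{N^2}=e^{[X,Y]}+\mathcal O(1/N),
\]
with constants depending only on bounds for $\|X\|$ and $\|Y\|$. So the Lie polynomials $L$ with $e^{tL}\in\mathcal G$ for all real $t$ form a Lie algebra. It contains the letters, hence every Lie polynomial.

A finite product of the $e^{tX_i}$ equals $\Phi_u(A)$ for a step function $u$ independent of $A$. Variation of constants gives
\[
\|\Phi_u(A)-\Phi_{\tilde u}(A)\|\le R\|u-\tilde u\|_{L^1}\,e^{R(\|u\|_{L^1}+\|\tilde u\|_{L^1})}.
\]
So $u$ may be replaced by a smooth function.
\end{proof}

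\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Let $\mathsf P$ be the transition matrix of the chain. A function $f$ with $\E_\mu f=0$ can be written as $\hat f-\mathsf P\hat f$ by solving the Poisson equation. Then $\sum_{l=N}^{k-1}f(O_l)$ differs by a bounded amount from the martingale $\sum_{l=N}^{k-1}(\hat f(O_{l+1})-\mathsf P\hat f(O_l))$, whose increments are bounded. Doob's inequality, applied to the entries of $A(\cdot)-A$ and $w$, gives the bound on $\eta_j$.

Write $U=U_j$. Within the epoch, $\|D_l\|\le U/N$ and $\|D_{l+1}-D_l\|\le U/N^2$. So $\|\Psi_{k,s}\|\le e^{aU}$. Put $H_l=\Psi_{k,l+1}D_l$. For $l\le k-2$,
\[
H_l-H_{l+1}=\Psi_{k,l+2}\big(D_l-D_{l+1}-D_{l+1}A(O_{l+1})D_l\big).
\]
Hence
\[
\|H_l\|\le Ue^{aU}/N,\qquad\|H_l-H_{l+1}\|\le2aU^2e^{aU}/N^2 .
\]
The first two claims follow. Partial sums of $w(O_l)$ starting at $s$ have norm at most $2N\eta_j$. Summation by parts therefore gives $\|\chi_{k,s}\|\le6aU^2e^{aU}\eta_j$, which is the third claim.

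For the last one, take $k=2N$ and $\Phi_l=\Phi(l/N-1)$. Then $\|\Phi_l\|\le e^{aU}$ and $\|\Phi_{l+1}-\Phi_l\|\le aUe^{aU}/N$. Taylor's formula gives $\Phi_{l+1}=(I-D_lA)\Phi_l+R_l$ with $\|R_l\|\le a^2U^2e^{aU}/N^2$. Telescoping,
\[
\Phi_u(A)-\Psi_{2N,N}=\sum_{l=N}^{2N-1}H_l\,(A(O_l)-A)\,\Phi_l+\sum_{l=N}^{2N-1}\Psi_{2N,l+1}R_l .
\]
Summation by parts bounds the first sum by $\eta_je^{2aU}(U+2aU^2+aU^2)$. The second is at most $a^2U^2e^{2aU}/N$. Since $\eta_j\ge1/N$, the total is at most $G_j\eta_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
Put $V_j=\E\|e_{2^j}\|^2$, which is finite. For large $j$, Lemma~\ref{lem:epoch} gives
\[
\|e_{2^{j+1}}\|\le\tfrac18\|e_{2^j}\|+G_j\eta_j\|e_{2^j}\|+G_j\eta_j .
\]
The vector $e_{2^j}$ is determined by $O_1,\dots,O_{2^j}$. Squaring and conditioning,
\[
V_{j+1}\le\big(\tfrac3{64}+3cG_j^22^{-j}\big)V_j+3cG_j^22^{-j}\le\tfrac18V_j+3cG_j^22^{-j}
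\]
for large $j$. As $G_j$ is nondecreasing, $\bar V_j=2^jV_j/G_j^2$ satisfies $\bar V_{j+1}\le\bar V_j/4+6c$, so it is bounded. Within epoch $j$ we have $\|e_k\|\le G_j(\|e_{2^j}\|+\eta_j)$, which gives the stated bound. That bound is summable in $j$, so $e_k\to0$ almost surely.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
(i) Take $\xi,\zeta$ as in the definition of an oriented index. Let $K$ be the closed convex cone generated by $\{g^{[r]}\xi:g\in\Sg\}$. It is preserved by $\Sg$, and so are the subspaces $K-K$ and $K\cap(-K)$. Preserving a subspace is a polynomial condition on $g$, and $\Sg$ has interior by (F3). So both subspaces are preserved by $GL_d(\R)$, which acts irreducibly on $\Lambda^r\R^d$. The first is nonzero, and the second is orthogonal to $\zeta$. Hence $K$ has nonempty interior and is pointed.

Let $g_0$ be an interior point of $\Sg$ and put $\xi_0=g_0^{[r]}\xi$. We claim that $\xi_0$ is interior to $K$. If not, there is a linear functional $\varphi\neq0$ with $\varphi\ge0$ on $K$ and $\varphi(\xi_0)=0$. The polynomial $g\mapsto\varphi(g^{[r]}\xi)$ is a linear combination of minors. It is affine in each entry of $g$, hence harmonic, and it has a local minimum $0$ at $g_0$. By the minimum principle it vanishes identically. Then $\varphi=0$ on $K$, a contradiction.

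Choose $\epsilon>0$ with $\xi_0\pm\epsilon x\in K$ for all unit vectors $x$. Since $K$ is pointed, there is a linear functional $\psi$ with $\psi(y)\ge\|y\|$ on $K$. For $g\in\Sg$ and unit $x$,
\[
2\epsilon\|g^{[r]}x\|\le\|g^{[r]}(\xi_0+\epsilon x)\|+\|g^{[r]}(\xi_0-\epsilon x)\|\le2\psi(g^{[r]}\xi_0)\le2\|\psi\|\,\|g^{[r]}\xi_0\| .
\]
Take for $V_0$ the subspace represented by the decomposable vector $\xi_0$.

(ii) For each pair of unit decomposable vectors $\xi,\zeta$, the function $g'\mapsto\langle\zeta,(g')^{[r]}\xi\rangle$ takes both signs on $\Sg$. This follows by applying the hypothesis to $\zeta$ and to $-\zeta$. Such pairs form a compact set, so finitely many elements of $\Sg$ provide both signs for all pairs. These elements lie in the set $\Sg_L$ of products whose times sum to at most some $L$. The set $\Sg_L$ is bounded. It is also path connected, since all times can be scaled to zero. So for every pair there is $g'\in\Sg_L$ with $\langle\zeta,(g')^{[r]}\xi\rangle=0$.

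Let $g\in\Sg$ have singular values $\sigma_1\ge\dots\ge\sigma_d$. Its singular value decomposition gives unit decomposable vectors $\xi,\zeta$ with
\[
g^{[r]}=e^{p_r(g)}\xi\zeta^\top+R,\qquad\|R\|=e^{p_r(g)}\sigma_{r+1}/\sigma_r .
\]
Choose $g'$ for this pair. In the expansion of $g^{[r]}(g')^{[r]}g^{[r]}$, the term without $R$ vanishes. Hence
\[
\|(gg'g)^{[r]}\|\le3\|(g')^{[r]}\|\,e^{2p_r(g)}\sigma_{r+1}/\sigma_r=3\|(g')^{[r]}\|\,e^{p_{r-1}(g)+p_{r+1}(g)} .
\]
Since $\Sg_L$ is bounded, this is the first inequality. The second follows from submultiplicativity of the norm.
\end{proof}

\end{document}
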